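\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prob}{Problem}[section]
\newtheorem{algo}{Algorithm}[section]
\numberwithin{equation}{section}

\newcommand{\Fix}{\mathrm{Fix}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\begin{center}
{\large\bf Optimal Convergence Rates for Variational Inequalities over Fixed Point Sets of Quasi-Nonexpansive Mappings}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
This paper considers a monotone variational inequality with a nonsmooth convex term, posed over the common fixed points of finitely many quasi-nonexpansive mappings in a real Hilbert space. No error bound is assumed, and accuracy is measured by the fixed point residual together with the gap in the inequality. The paper determines the best rate that a method can guarantee after $n$ evaluations of the mappings. If the operator is $\mu$-strongly monotone and $L$-Lipschitz continuous, this rate is $n^{-\arcsin(\mu/L)/\pi}$ up to a logarithmic factor, so the condition number enters the exponent. If the operator is merely monotone, the rate is $1/\log n$, so accuracy $\eta$ costs $\exp(\Theta(1/\eta))$ evaluations. Two outer approximation methods attain these rates. The lower bounds hold for all randomized methods, even when the operator is a known rotation and there is only one mapping, with Lipschitz constant arbitrarily close to $1$. In contrast, the cost is a polynomial of fixed degree for nonexpansive mappings and for convex minimization.

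\medskip
\noindent{\bf Keywords:} fixed point, oracle complexity, outer approximation method, quasi-nonexpansive mapping, variational inequality

\noindent{\bf Mathematics Subject Classification:} 47J20, 65K15, 90C25, 90C60

\section{Introduction}\label{sec:1}
This paper studies a system of finitely many users in which the constraint of user $i$ is the fixed point set of a private quasi-nonexpansive mapping $Q^{(i)}$. With $X$ denoting the set of points that satisfy all the constraints, the task is to find $x^\star\in X$ such that
\begin{align}\label{vi}
\langle F(x^\star),y-x^\star\rangle+f(y)-f(x^\star)\ge 0\quad(y\in X),
\end{align}
where $f$ is convex and $F$ is monotone. The case $F=0$ is the nonsmooth minimization problem of Iiduka \cite{iiduka}. The case where $f=0$ and $F$ is strongly monotone is the problem of Yamada and Ogura \cite{yo}. Zero-sum games are a further example.

The motivation for using quasi-nonexpansive mappings is that they ask little of a user, who only has to produce a half-space separating an infeasible point from its constraint set. Much of the convergence theory for nonexpansive mappings carries over to this larger class. The question addressed here is whether the {\em rates} carry over as well.

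Many methods have been developed for \eqref{vi}. The hybrid steepest descent method \cite{yamada} was extended to quasi-nonexpansive mappings in \cite{yo}, and related methods were analyzed in \cite{cz,grz,mainge}. These results are asymptotic. Iiduka \cite{iiduka} proposed parallel and incremental subgradient methods for $F=0$. He stated $O(1/\sqrt n)$ bounds on the residual and the objective gap, assuming an error bound along the iterates and decreasing residuals \cite[Corollaries 3.2 and 4.2]{iiduka}. Rates without error bounds are available when $X$ is the solution set of a monotone problem. In that setting, $O(\eta^{-4})$ iterations suffice for accuracy $\eta$ with a convex objective \cite{ky}, and $O(\eta^{-2})$ iterations suffice, in terms of dual gap functions, for monotone Lipschitz operators \cite{sy}; see \cite{dvu} for stochastic methods. Near-optimal rates are known when both levels are convex minimization problems \cite{zhang}. To our knowledge, for quasi-nonexpansive mappings and a general monotone $F$, neither a rate without a regularity assumption nor an obstruction to such a rate has been reported.

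This paper analyzes two methods. One is an {\em outer approximation method} of the classical kind \cite{bls,comb}, for strongly monotone $F$. The other is a {\em regularized outer approximation method} for monotone $F$.

The main contribution is to find the rates of these methods and to prove that no method is substantially faster. For an $L$-Lipschitz operator and a fixed number of users, the best worst-case error after $n$ rounds of evaluations is as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Setting & Error & Reference\\
\hline
$F=0$ & $O(n^{-1/2})$ & Proposition \ref{prop:easy}\\
nonexpansive $Q^{(i)}$ & $O(((\log n)/n)^{1/3})$ & Proposition \ref{prop:easy}\\
$\mu$-strongly monotone $F$ & $n^{-\arcsin(\mu/L)/\pi+o(1)}$ & Theorems \ref{thm:up1}, \ref{thm:low2}\\
monotone $F$ & $\Theta(1/\log n)$ & Theorems \ref{thm:up2}, \ref{thm:low1}\\
\hline
\end{tabular}
\end{center}
The first two rows follow from standard arguments and are included for comparison. The last two are new. For example, the optimal exponent is $1/6$ when $L/\mu=2$ and less than $1/31$ when $L/\mu=10$.

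To see what the last row means, consider two users playing a bilinear zero-sum game whose strategy sets are fixed point sets. Each user can compute an approximate best response with $O(\eta^{-2})$ evaluations. If the mappings are nonexpansive, an approximate equilibrium also has polynomial cost. If they are quasi-nonexpansive and $1.01$-Lipschitz, the cost is exponential in $1/\eta$ (Corollary \ref{cor:game}).

The proofs determine how far the solution of a variational inequality can travel while its feasible set shrinks. In a minimization problem, this movement is paid for by an increase in the optimal value. A variational inequality has no such potential. We replace it with a weighted sum over all time lags and estimate that sum by Fourier analysis, in the spirit of the multipliers of Zames and Falb \cite{zf}. Several other ingredients are borrowed. The second method uses recursive regularization \cite{az}. The logarithm in the monotone case is that of triangular truncation \cite{kp}, and we use the square root factorization of the triangular matrix of ones (see \cite{bennett}). Triangular patterns also govern double oracle methods for games \cite{assos}. The strongly monotone example is a variant of Babenko's conditional basis \cite{babenko}. Hiding coordinates by a random rotation is a standard device \cite{carmon,ws}.

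Section \ref{sec:2} fixes the notation and states the problem. Sections \ref{sec:3} and \ref{sec:4} present the two methods and their rates. Section \ref{sec:5} proves the lower bounds. Section \ref{sec:6} summarizes the results and lists open questions.

\section{Mathematical Preliminaries}\label{sec:2}
Throughout, $H$ is a real Hilbert space and $B$ is its closed unit ball. For a nonempty closed convex set $K$, the metric projection is $P_K$ and the distance function is $\dd(\cdot,K)$. We write $a_+:=\max\{a,0\}$ and use $\ii$ for the imaginary unit.

\subsection{Quasi-nonexpansivity, monotonicity, and binomial series}
A mapping $T\colon H\to H$ is {\em quasi-nonexpansive} if $\|T(x)-y\|\le\|x-y\|$ whenever $x\in H$ and $y\in\Fix(T)$. This holds exactly when $Q:=(\Id+T)/2$ satisfies
\begin{align}\label{cutter}
\langle Q(x)-x,y-x\rangle\ge\|Q(x)-x\|^2\quad(x\in H,\ y\in\Fix(Q)),
\end{align}
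or equivalently $\|Q(x)-y\|^2+\|Q(x)-x\|^2\le\|x-y\|^2$. Such a $Q$ is called {\em quasi-firmly nonexpansive}. Passing from $T$ to $Q$ only halves the residual, so we work with $Q$, as in \cite{iiduka}. The mapping $\Id-Q$ is {\em demiclosed at $0$} if $x_k\rightharpoonup x$ and $x_k-Q(x_k)\to0$ imply $x\in\Fix(Q)$.

An operator $G\colon H\to H$ is {\em $\nu$-strongly monotone} if $\langle G(x)-G(y),x-y\rangle\ge\nu\|x-y\|^2$ for all $x,y$. The case $\nu=0$ is monotonicity. For the continuous convex function $f$ under consideration, put
\begin{align*}
\Delta_G(x,y):=\langle G(x),y-x\rangle+f(y)-f(x).
\end{align*}

\begin{prop}[{see \cite[Chapters 23 and 25]{bc}}]\label{prop:exist}
Let $K$ be nonempty, closed, and convex, and let $G$ be Lipschitz continuous and $\nu$-strongly monotone with $\nu>0$. Then there is a unique $x\in K$, denoted by $S(K,G)$, with $\Delta_G(x,y)\ge0$ for all $y\in K$.
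\end{prop}

We call $x_0,\dots,x_{n-1}$ a {\em ladder} for $G$ if $\Delta_G(x_s,x_t)\ge0$ whenever $s<t$. If $K_0\supset K_1\supset\cdots$, then the points $S(K_t,G)$ form a ladder.

Let $c_m(a):=\prod_{j=1}^m(1+(a-1)/j)$ be the coefficient of $z^m$ in $(1-z)^{-a}$.

\begin{prop}\label{prop:binom}
For all integers $m\ge0$, the following hold:
\begin{enumerate}
\item[{\em (i)}] $\sum_{j=0}^mc_j(a)c_{m-j}(a')=c_m(a+a')$ and $c_m(1)=1$.
\item[{\em (ii)}] If $a\in(0,1]$, then $a(m+1)^{a-1}\le c_m(a)\le(m+1)^{a-1}$ and $c_m(1+a)\le e(m+1)^a$.
\end{enumerate}
\end{prop}

\begin{proof}
Multiplying power series gives (i). The upper bounds in (ii) follow from $1+u\le e^u$ and $\ln(m+1)\le\sum_{j=1}^m1/j\le1+\ln(m+1)$. For $m\ge1$, Bernoulli's inequality gives $c_m(a)=(a/m)\prod_{j<m}(1+a/j)\ge(a/m)\prod_{j<m}(1+1/j)^a=am^{a-1}$.
\end{proof}

\subsection{Main problem}
Let $\mathcal I:=\{1,\dots,I\}$ be the set of users, and let
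\begin{align*}
X:=B\cap\bigcap_{i\in\mathcal I}\Fix\left(Q^{(i)}\right).
\end{align*}

\begin{prob}\label{prob:1}
Assume the following.
\begin{enumerate}
\item[{\em (A1)}] Each $Q^{(i)}\colon H\to H$ is quasi-firmly nonexpansive.
\item[{\em (A2)}] $f\colon H\to\mathbb R$ is convex and $1$-Lipschitz.
\item[{\em (A3)}] $F\colon H\to H$ is $1$-Lipschitz and $\mu$-strongly monotone with $\mu\in[0,1)$, and $\|F(0)\|\le1$.
\item[{\em (A4)}] $X\ne\emptyset$.
\end{enumerate}
Find $x^\star\in X$ satisfying \eqref{vi}.
\end{prob}

The radius of $B$ and the Lipschitz constant of $F$ have been scaled to $1$, so $\mu$ is the reciprocal of the condition number. We set
\begin{align*}
\theta:=\arcsin\mu.
\end{align*}
By (A2) and (A3),
\begin{align}\label{six}
|\Delta_F(x,y)|\le6\quad(x,y\in B).
\end{align}
The performance measures for a point $x\in B$ are
\begin{align*}
\Res(x):=\max_{i\in\mathcal I}\left\|x-Q^{(i)}(x)\right\|,\qquad
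\Gap(x):=\sup_{y\in X}\left(-\Delta_F(x,y)\right),
\end{align*}
and $\Err(x):=\max\{\Res(x),\Gap(x)\}$. Thus $\Err(x)=0$ if and only if $x$ is a solution. When $F=0$, we have $\Gap(x)=f(x)-\min_Xf$, and these are the quantities estimated in \cite{iiduka}.

A {\em method with $n$ rounds} knows $f$ and $F$ and may perform any computation with them. In each round it chooses a point $x\in H$ and receives $Q^{(i)}(x)$ $(i\in\mathcal I)$. It finally returns a point $\hat x\in B$. All its choices are measurable functions of the earlier answers and of a random seed. Only rounds are counted.

\subsection{Two cases with polynomial cost}
The next proposition uses Polyak's switching rule \cite{polyak} and Tikhonov regularization.

\begin{prop}\label{prop:easy}
Let $\eta\in(0,1)$. A point with $\Err(\hat x)\le\eta$ can be found
\begin{enumerate}
\item[{\em (i)}] in $\lceil\eta^{-2}\rceil$ rounds if $F=0$;
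\item[{\em (ii)}] in $O(I\eta^{-3}\log(2I/\eta))$ rounds if every $Q^{(i)}$ is also nonexpansive.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Start at $0$. If $\|x-Q^{(i)}(x)\|>\eta$ for some $i$, move to $P_B(Q^{(i)}(x))$. Otherwise, move to $P_B(x-\eta g)$ with $g\in\partial f(x)$. Unless $\Err(x)\le\eta$, the squared distance to a solution decreases by more than $\eta^2$. Since it is initially at most $1$, one of the first $\lceil\eta^{-2}\rceil$ points has $\Err(x)\le\eta$. Among the points with $\Res(x)\le\eta$, return one with the smallest value of $f$.

(ii) Let $\bar Q$ be the average of the $Q^{(i)}$, and put $\lambda:=\eta/2$ and $\beta:=7I/\eta^2$. Starting from $x_0:=0$, set $x_{k+1}:=S(B,G_k)$, where $G_k(x):=F(x)+\lambda x+\beta(x-\bar Q(x_k))$. The map $x_k\mapsto x_{k+1}$ is a contraction with constant $\beta/(\beta+\lambda)$. For $x:=x_{k+1}$ and $y\in X$, inequality \eqref{cutter} and the nonexpansivity of $\bar Q$ give
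\begin{align*}
-\Delta_F(x,y)+\frac\beta I\Res(x)^2\le\lambda+2\beta\|x_{k+1}-x_k\|.
\end{align*}
After the stated number of rounds, the right side is at most $\eta$. Then $\Gap(x)\le\eta$, and \eqref{six} gives $\Res(x)\le\eta$.
\end{proof}

\section{Outer Approximation Method}\label{sec:3}
This section assumes that $\mu>0$.

\begin{algo}\label{algo:1}
\text{}

Step 0. Set $K_0:=B$ and $n:=0$.

Step 1. Compute $x_n:=S(K_n,F)$.

Step 2. User $i$ $(i\in\mathcal I)$ reports $d_n^{(i)}:=Q^{(i)}(x_n)-x_n$. Set
\begin{align}\label{cut}
K_{n+1}:=\left\{y\in K_n\colon\left\langle d_n^{(i)},y-x_n\right\rangle\ge\left\|d_n^{(i)}\right\|^2\ (i\in\mathcal I)\right\},
\end{align}
increase $n$ by one, and go to Step 1.
\end{algo}

By \eqref{cutter} and the Cauchy--Schwarz inequality,
\begin{align}\label{basic}
X\subset K_{n+1}\subset K_n,\qquad\|y-x_n\|\ge\Res(x_n)\quad(y\in K_{n+1}).
\end{align}
It is therefore enough to bound the movement of a ladder.

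\begin{lem}\label{lem:1}
Suppose that (A2) and (A3) hold with $\mu>0$, and put $\alpha:=2\theta/\pi$. Every ladder $x_0,\dots,x_{n-1}\in B$ for $F$ satisfies
\begin{align*}\sum_{t=0}^{n-2}\|x_{t+1}-x_t\|^2\le\frac{410\,n^{1-\alpha}}{\mu\cos\theta}.
\end{align*}
\end{lem}

\begin{proof}
Read indices modulo $n$ and write $F_t:=F(x_t)$. For $m\ge1$, define
\begin{align*}
S_m&:=\sum_{t=0}^{n-1}\langle F_t,x_{t+m}-x_t\rangle=\sum_{t=0}^{n-1}\Delta_F(x_t,x_{t+m}),\\
T_m&:=\sum_{t=0}^{n-1}\Big\{\langle F_{t+m}-F_t,x_{t+m}-x_t\rangle\\
&\qquad\qquad-\frac\mu2\left(\|x_{t+m}-x_t\|^2+\|F_{t+m}-F_t\|^2\right)\Big\}.
\end{align*}
The terms $\Delta_F(x_t,x_{t+m})$ with $t+m<n$ are nonnegative, so \eqref{six} gives $S_m\ge-6\min\{m,n\}$. Assumption (A3) gives $T_m\ge0$.

Since $\alpha\in(0,1)$, we can write $1-(1-z)^\alpha=\sum_{m\ge1}a_mz^m$ with $a_m>0$, $\sum_ma_m=1$, and $\sum_{m>j}a_m=c_j(1-\alpha)$. Proposition \ref{prop:binom} yields
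\begin{align*}
\sum_{m\ge1}a_m\min\{m,n\}=\sum_{j=0}^{n-1}c_j(1-\alpha)=c_{n-1}(2-\alpha)\le en^{1-\alpha}.
\end{align*}
Hence, with $\lambda:=1/\cos^2\theta$,
\begin{align}\label{lowsum}
\Sigma:=\sum_{m\ge1}a_m\left(S_m+\frac\lambda2T_m\right)\ge-6en^{1-\alpha}.
\end{align}

We now bound $\Sigma$ from above. In the complexification of $H$, write $x_t=n^{-1/2}\sum_\xi\tilde x(\xi)e^{\ii t\xi}$, where $\xi$ runs over $(2\pi/n)\mathbb Z\cap(-\pi,\pi]$, and define $\tilde F(\xi)$ in the same way. Let $p(\xi)$ be the complex inner product of $\tilde x(\xi)$ with $\tilde F(\xi)$, linear in the first argument, and let
\begin{align*}
q(\xi):=\tfrac12\left(\|\tilde x(\xi)\|^2+\|\tilde F(\xi)\|^2\right)\ge|p(\xi)|.
\end{align*}
Parseval's identity gives
\begin{align*}
S_m=-\sum_\xi\re\left((1-e^{\ii m\xi})p\right),\qquad
T_m=2\sum_\xi(1-\cos m\xi)(\re p-\mu q).
\end{align*}
Put $\Psi(\xi):=\sum_ma_m(1-e^{\ii m\xi})=(1-e^{\ii\xi})^\alpha$. For $\xi\ne0$, its argument $\psi$ satisfies $|\psi|=\theta(1-|\xi|/\pi)$. Since $\lambda-1=\tan^2\theta$,
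\begin{align*}
\Sigma&=\sum_{\xi\ne0}(\re\Psi)\left\{\re\left((\tan^2\theta-\ii\tan\psi)p\right)-\lambda\mu q\right\}\\
&\le-\sum_{\xi\ne0}(\re\Psi)\left\{\lambda\mu-\sqrt{\tan^4\theta+\tan^2\psi}\right\}q.
\end{align*}
Here $(\lambda\mu)^2=\tan^4\theta+\tan^2\theta$, and the convexity of the tangent gives $\tan|\psi|\le(1-|\xi|/\pi)\tan\theta$. The last expression in braces is therefore at least
\begin{align*}
\frac{\tan^2\theta-\tan^2\psi}{2\lambda\mu}\ge\frac{|\xi|\tan^2\theta}{2\pi\lambda\mu}=\frac{\mu|\xi|}{2\pi}\ge\frac{\mu}{2\pi}|1-e^{\ii\xi}|.
\end{align*}
Moreover, $\re\Psi\ge|1-e^{\ii\xi}|^\alpha\cos\theta\ge\frac12|1-e^{\ii\xi}|\cos\theta$ and $q\ge\frac12\|\tilde x\|^2$. Thus,
\begin{align*}
\Sigma\le-\frac{\mu\cos\theta}{8\pi}\sum_\xi|1-e^{\ii\xi}|^2\|\tilde x(\xi)\|^2
=-\frac{\mu\cos\theta}{8\pi}\sum_{t=0}^{n-1}\|x_{t+1}-x_t\|^2.
\end{align*}
The lemma follows from \eqref{lowsum} and $48\pi e<410$.
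\end{proof}

\begin{thm}\label{thm:up1}
Suppose that (A1)--(A4) hold with $\mu>0$. Then Algorithm \ref{algo:1} satisfies $\Gap(x_k)\le0$ for all $k$ and, for all $n\ge1$,
\begin{align*}
\min_{k<n}\Res(x_k)\le\frac{29}{\sqrt{\mu\cos\theta}}\,n^{-\theta/\pi}.
\end{align*}
\end{thm}

The bound does not depend on the number of users or on the dimension. The residuals are observed, so the method can return the point that attains the minimum.

\begin{proof}
Since $X\subset K_k$, we have $\Gap(x_k)\le0$. By \eqref{basic} and Lemma \ref{lem:1}, applied to $x_0,\dots,x_n$,
\begin{align*}
\sum_{k<n}\Res(x_k)^2\le\frac{410(n+1)^{1-\alpha}}{\mu\cos\theta}\le\frac{820\,n^{1-\alpha}}{\mu\cos\theta}.
\end{align*}
Divide by $n$ and take square roots.
\end{proof}

\section{Regularized Outer Approximation Method}\label{sec:4}
This section allows $\mu=0$. A single Tikhonov term of size $\eta$, combined with the argument of Section \ref{sec:3}, gives a cost of $\exp(O(\eta^{-1}\log\eta^{-1}))$. To remove the logarithm, we use one term for each length scale. Given $\eta\in(0,1)$, set
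\begin{align*}
J:=\left\lceil\log_2\frac1\eta\right\rceil,\qquad r_j:=2^{-j},\qquad\lambda_j:=\frac\eta{16}\left(\frac32\right)^j.
\end{align*}
The method keeps centers $p_0,\dots,p_J$ and uses the operators
\begin{align*}
F_j(x):=F(x)+\sum_{k=0}^j\lambda_k(x-p_k).
\end{align*}

\begin{algo}\label{algo:2}
\text{}

Step 0. Set $K_0:=B$, $p_0:=0$, and $n:=0$.

Step 1. For $j=0,\dots,J$ in turn, compute $z_j:=S(K_n,F_j)$. If $j<J$, reset $p_{j+1}:=z_j$ when $n=0$, when $p_j$ has been reset in this round, or when $\|z_j-p_{j+1}\|>r_{j+1}$. After the loop, put $x_n:=z_J$.

Step 2. User $i$ $(i\in\mathcal I)$ reports $d_n^{(i)}:=Q^{(i)}(x_n)-x_n$. If $\Res(x_n)\le\eta$, return $x_n$. Otherwise, define $K_{n+1}$ by \eqref{cut}, increase $n$ by one, and go to Step 1.
\end{algo}

The following lemma bounds the length of a ladder at a single scale.

\begin{lem}\label{lem:2}
Let $\nu>0$ and $r\in(0,1]$, and let $G$ be $\nu$-strongly monotone and $(1+\nu)$-Lipschitz. Let $x_0,\dots,x_{n-1}$ be a ladder for $G$ in a ball of radius $r$. Suppose that $\|x_{t+1}-x_t\|\ge r/2$ for $t<n-1$ and that $\Delta_G(x_s,x_t)\ge-7$ for all $s,t$. Then
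\begin{align*}
n\le\frac{14M}{r^2},\quad\text{where }M:=2\left\lceil\exp\left(160\left(1+\frac1\nu\right)\right)\right\rceil.
\end{align*}
\end{lem}

\begin{proof}
We may assume that $n>2M$. Read indices modulo $n$, write $G_t:=G(x_t)$, and put
\begin{align*}
A_{t,m}:=2\Delta_G(x_t,x_{t+m})+\langle G_{t+m}-G_t,x_{t+m}-x_t\rangle.
\end{align*}
The values of $f$ and the terms $\langle G_t,x_t\rangle$ cancel in a cyclic sum. Hence,
\begin{align*}
\Sigma:=\sum_{m=1}^M\frac1m\sum_{t=0}^{n-1}A_{t,m}=\sum_{t=0}^{n-1}\left\langle G_t,\sum_{m=1}^M\frac{x_{t+m}-x_{t-m}}m\right\rangle.
\end{align*}
The right side is unchanged if $x_t$ and $G_t$ are replaced by $x_t-p$ and $G_t-G(p)$, where $p$ is the center of the ball. The inner sum is a convolution with Fourier multiplier $2\ii\sum_{m=1}^M(\sin m\xi)/m$. The classical bound $|\sum_{m=1}^M(\sin m\xi)/m|<2$ \cite{gronwall} and the Cauchy--Schwarz inequality give
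\begin{align*}
\Sigma\le4n(1+\nu)r^2.
\end{align*}

On the other hand, $A_{t,m}\ge\nu\|x_{t+m}-x_t\|^2$ if $t+m<n$, and $A_{t,m}\ge-14$ for the remaining $m$ values of $t$. For $t<n-M$ and $1\le j\le M/2$,
\begin{align*}
\|x_{t+2j-1}-x_t\|^2+\|x_{t+2j}-x_t\|^2\ge\frac12\|x_{t+2j}-x_{t+2j-1}\|^2\ge\frac{r^2}8.
\end{align*}
Since $n-M\ge n/2$, it follows that
\begin{align*}
\Sigma\ge\nu\cdot\frac n2\cdot\frac{r^2}{16}\ln\frac M2-14M\ge5n(1+\nu)r^2-14M.
\end{align*}
Comparing the two bounds gives $nr^2\le14M$.
\end{proof}

\begin{thm}\label{thm:up2}
Suppose that (A1)--(A4) hold. Then Algorithm \ref{algo:2} returns a point with $\Err(\hat x)\le\eta$ after at most $\exp(C/\eta)$ rounds, where $C$ is an absolute constant.
\end{thm}

Thus $n$ rounds suffice for an error of order $1/\log n$.

\begin{proof}
At the end of Step 1, we have $\|z_j-p_{j+1}\|\le r_{j+1}$ for all $j<J$. Adding the inequalities that define $z_j$ and $z_{j+1}$ and using the monotonicity of $F_j$ gives $\langle z_{j+1}-p_{j+1},z_j-z_{j+1}\rangle\ge0$. Hence,
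\begin{align*}
\|z_{j+1}-p_{j+1}\|^2+\|z_{j+1}-z_j\|^2\le r_{j+1}^2.
\end{align*}
Also, $\|z_0-p_0\|\le r_0$. Therefore $\|z_j-p_j\|\le r_j$ and $\|z_j-p_k\|\le2r_k$ for $k\le j$, so
\begin{align}\label{pert}
\|F_j(z_j)-F(z_j)\|\le2\sum_{k\ge0}\lambda_kr_k=\frac\eta2.
\end{align}
Taking $j=J$ and using $X\subset K_n$ shows that $\Gap(x_n)\le\eta$ in every round.

It remains to count the rounds. Cut the sequence of rounds just before each round in which $p_j$ is reset, and call the resulting blocks {\em $j$-runs}. There is one $0$-run. A reset of one center resets all the later ones. Thus $F_j$ is fixed during a $j$-run, and each $j$-run with $j<J$ is a union of $(j+1)$-runs.

Fix a $j$-run. If $j<J$, list the values of $p_{j+1}$ on its $(j+1)$-runs. If $j=J$, list its points $x_n$. In either case, the listed points are values of $z_j$ for nested sets $K_n$. They form a ladder for $F_j$ in the ball with center $p_j$ and radius $r_j$. Consecutive points are at least $r_j/2$ apart: this follows from the reset rule if $j<J$, and from \eqref{basic} and $\eta\ge r_J$ if $j=J$. By \eqref{six} and \eqref{pert}, $\Delta_{F_j}\ge-7$ on these points.

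Lemma \ref{lem:2} now applies with $\nu=\sum_{k\le j}\lambda_k\ge\lambda_j$. The number of rounds is at most
\begin{align*}
\prod_{j=0}^J28\cdot4^j\left\lceil\exp\left(160\left(1+\frac1{\lambda_j}\right)\right)\right\rceil.
\end{align*}
Since $\sum_j1/\lambda_j\le48/\eta$, the logarithm of this product is $O(J^2+1/\eta)=O(1/\eta)$.
\end{proof}

\section{Lower Bounds}\label{sec:5}
In this section, $H$ is separable and infinite-dimensional. We identify it with a complex Hilbert space whose inner product $(\cdot|\cdot)$ is linear in the first argument, so that $\langle x,y\rangle=\re(x|y)$. We take
\begin{align}\label{rotation}
I:=1,\qquad f:=0,\qquad F(x):=e^{\ii\varphi}x,\quad\text{where }\varphi:=\frac\pi2-\theta.
\end{align}
Then $F$ is a linear isometry with $\langle F(x),x\rangle=\mu\|x\|^2$, so (A2) and (A3) hold. With one user, a round is a single evaluation, and the bounds cover parallel and incremental methods alike.

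For $\gamma\in(0,1]$, let $\mathcal Q_\gamma$ be the class of quasi-firmly nonexpansive mappings $Q$ such that $\emptyset\ne\Fix(Q)\subset B$ and $\Id-Q$ is $\gamma$-Lipschitz and demiclosed at $0$. These mappings are $(1+\gamma)$-Lipschitz.

\subsection{Construction of the mapping}
Let $v_1,\dots,v_N$ be linearly independent vectors in a complex Hilbert space, on which $F$ also denotes multiplication by $e^{\ii\varphi}$. Given $b>0$, put
\begin{align*}
E_t:=\operatorname{span}_{\mathbb C}\{v_1,\dots,v_t\},\qquad C_t:=\{y\colon\langle v_s,y\rangle\ge b\ (s\le t)\}\quad(0\le t\le N).
\end{align*}
We call $(v_t)$ a {\em chain with constants $(b,\Lambda)$} if there are $y_1,\dots,y_N\in C_N$ with $\|y_t\|\le\Lambda$ such that, for all $x$ and $t$,
\begin{align}\label{chain}
\langle F(x),x-y_t\rangle\ge b-\Lambda\max\{\dd(x,C_t),\dd(x,E_{t-1})\}.
\end{align}
In words, a point built from the first $t-1$ vectors either is far from $C_t$ or has a large gap.

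\begin{lem}\label{lem:3}
Suppose that there is a chain of length $N=n+1$ with $\rho:=b/(8\Lambda^2)\le1/2$. Put $m:=1$ if $\langle v_s,v_t\rangle\ge\frac12\|v_s\|\|v_t\|$ for all $s,t$, and $m:=\lceil\log_2(2/\rho)\rceil$ otherwise. Then, for every $\gamma\in(0,1]$ and every method with $n$ rounds, there is $Q\in\mathcal Q_\gamma$ such that, with probability at least $9/10$,
\begin{align*}
\Err(\hat x)\ge\frac{\gamma\rho}{20\sqrt m}.
\end{align*}
\end{lem}

\begin{proof}
Multiply the sets $C_t$ and the points $y_t$ by $1/(2\Lambda)$, and project them onto $E_N$. Identify $E_N$ with $\mathbb C^N$ so that $E_t$ is spanned by the first $t$ coordinates. Then $y_t\in C_N$ and $\|y_t\|\le1/2$. By homogeneity, \eqref{chain} gives, for $u\in\mathbb C^N$,
\begin{align}\label{chain2}
\dd(u,C_t)\le\rho\ \text{ and }\ \dd(u,E_{t-1})\le\rho\quad\Longrightarrow\quad\langle F(u),u-y_t\rangle\ge\frac{3\rho}2.
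\end{align}

{\em Definition of $Q$.}
Let $U\colon\mathbb C^N\times\mathbb C^N\to H$ be a complex linear isometry, to be chosen later. It has two columns for each index $s\in\{1,\dots,N\}$. Put $\tau:=\rho/(4\sqrt N)$. For $x\in H$, write $U^*x=(x',x'')$ and define $\chi_0:=g_0:=1$ and, for $1\le t\le N$,
\begin{align*}
&a_t:=(|x'_t|-\tau)_+,\qquad\chi_t:=\min\Big\{1,\frac4{\rho^2}\sum_{s\ge t}a_s^2\Big\},\qquad w_t:=\chi_{t-1}-\chi_t,\\
&g_t:=\min\left\{1,(\re x''_t-\tau)_+/\tau\right\},\qquad d_t:=P_{C_t}(x')-x'.
\end{align*}
Then $w_t\ge0$ and $\sum_tw_t=1-\chi_N\le1$. Let $\Pi_r$ be the projection onto the ball with center $0$ and radius $r$, and set
\begin{align*}
D_1(x)&:=\Big(\sum_{t=1}^Nw_t\Pi_\rho(d_t),\ 0\Big),\\
D_2(x)&:=\Big(g_N\Pi_\tau(d_N),\ \big(\tau g_{s-1}(1-g_s)\big)_{s=1}^N\Big).
\end{align*}
The term $D_1$ produces large residuals, and $D_2$ determines the fixed point set. With $\zeta(x):=\min\{1,(2-\|x\|)_+\}$, define
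\begin{align*}
Q(x):=x+\frac\gamma{14}\Big\{\zeta(x)U\big(D_1(x)+D_2(x)\big)+P_B(x)-x\Big\}.
\end{align*}

{\em The mapping $Q$ belongs to $\mathcal Q_\gamma$.}
Let
\begin{align*}
Y:=\{y\in B\colon y'\in C_N,\ \re y''_s\ge2\tau\ (1\le s\le N)\}.
\end{align*}
Since $2\tau\sqrt N=\rho/2$, this set contains the points $\bar y_t:=U(y_t,(2\tau,\dots,2\tau))$.

Fix $x$, and call $d\in H$ {\em admissible} if $\langle d,y-x\rangle\ge\|d\|^2$ for all $y\in Y$. The admissible vectors form a convex set containing $0$. The projection inequality shows that $P_B(x)-x$ and each $U(d_t,0)$ are admissible, and hence so is $UD_1(x)$. Since $0\le\tau g_{s-1}(1-g_s)\le(2\tau-\re x''_s)_+$, the vector $UD_2(x)$ is a sum of mutually orthogonal admissible vectors, so it is admissible too. Consequently, $Q(x)-x$ is admissible. In particular, $Y\subset\Fix(Q)$. We also obtain, for $y\in Y$,
\begin{align*}
\langle Q(x)-x,y-x\rangle\ge\frac\gamma{14}\left\{\zeta(x)\|D_2(x)\|^2+\dd(x,B)^2\right\}.
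\end{align*}
Suppose that $x_k\rightharpoonup x$ and $Q(x_k)-x_k\to0$. The last inequality gives $\dd(x_k,B)\to0$, and then $D_2(x_k)\to0$. Since $U^*x_k\to U^*x$, we get $x\in B$ and $D_2(x)=0$. The latter forces $g_1=\dots=g_N=1$ and $d_N=0$, so $x\in Y$. Taking constant sequences shows that $\Fix(Q)=Y$. Thus \eqref{cutter} holds and $\Id-Q$ is demiclosed at $0$.

For the Lipschitz bound, regard $w=(w_t)$ as a continuous function of $a=(a_t)$. A segment in the variable $a$ splits into finitely many pieces on which $k:=\max\{t\colon\chi_t=1\}$ is constant. On such a piece, the only weights that can be nonzero are
\begin{align*}
w_{k+1}=1-\frac4{\rho^2}\sum_{s>k}a_s^2,\qquad w_t=\frac4{\rho^2}a_{t-1}^2\quad(t\ge k+2),
\end{align*}
and $\sum_{s>k}a_s^2<\rho^2/4$. Differentiating along the segment gives
\begin{align*}
\sum_t|\dot w_t|\le\frac{16}{\rho^2}\sum_{s>k}a_s|\dot a_s|\le\frac8\rho\|\dot a\|.
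\end{align*}
The maps $x\mapsto a$ and $x\mapsto\Pi_\rho(d_t)$ are nonexpansive, so $D_1$ is $9$-Lipschitz. The two blocks of $D_2$ have Lipschitz constants at most $\sqrt2$ and $2$, so $D_2$ is $3$-Lipschitz. Finally, $\|D_1+D_2\|\le1$, and both $\zeta$ and $P_B-\Id$ are nonexpansive. The expression in braces in the definition of $Q$ is therefore $14$-Lipschitz.

{\em Shallow points have a large error.}
Call $x$ {\em $t$-shallow} if $|x'_s|\le\tau$ and $|x''_s|\le\tau$ for all $s\ge t$. Let $x\in B$ be $N$-shallow with $\Gap(x)<\rho$. We show that $\Res(x)\ge\gamma\rho/(20\sqrt m)$.

We have $\sum_tw_t=1$ and $g_N=0$. If $w_t>0$, then $\chi_t<1$, so $\dd(x',E_{t-1})\le\rho/2+\tau\sqrt N\le\rho$. Moreover, since $\mu\|x\|^2\ge\mu\|x'\|^2$,
\begin{align*}
\rho>\langle F(x),x-\bar y_t\rangle\ge\langle F(x'),x'-y_t\rangle-\frac\rho2.
\end{align*}
By \eqref{chain2}, $\rho<\|d_t\|\le2$ whenever $w_t>0$. For these $t$, put $o_t:=d_t/\|d_t\|$.

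If $s\le t$, then $C_t\subset C_s$, and the projection inequality gives $\langle d_s,d_t\rangle\ge\|d_s\|^2$. Hence $\langle o_s,o_t\rangle\ge\|d_s\|/\|d_t\|>0$. We claim that the indices split into at most $m$ groups within which $\langle o_s,o_t\rangle\ge1/2$. In the case $m=1$, this holds because every $d_t$ is a nonnegative combination of the $v_s$. In the other case, group the indices according to the interval $(2^j\rho,2^{j+1}\rho]$ that contains $\|d_t\|$. If $W_j$ is the total weight of group $j$, then
\begin{align*}
\|D_1(x)\|^2=\rho^2\Big\|\sum_tw_to_t\Big\|^2\ge\frac{\rho^2}2\sum_jW_j^2\ge\frac{\rho^2}{2m}.
\end{align*}
Since $x\in B$ and $D_2(x)\perp D_1(x)$, we get $\Res(x)\ge(\gamma/14)\|D_1(x)\|\ge\gamma\rho/(20\sqrt m)$.

{\em Choice of $U$.}
Choose $U$ uniformly among the isometries into a fixed subspace of complex dimension $d$. Let $Q_t$ be defined like $Q$, but with $a_s$ and $g_s$ replaced by $0$ for $s\ge t$. Then $w_s=0$ for $s>t$. Also, $d_s$ lies in $E_s$ and depends only on $x'_1,\dots,x'_s$. Hence $Q_t$ depends only on the columns of $U$ with index at most $t$. Furthermore, $Q_t(x)=Q(x)$ if $x$ is $t$-shallow or $\|x\|>2$.

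Run the method with its $t$-th query $x^t$ answered by $Q_t$, and call its output $x^N$. Each $x^t$ is a function of the seed and the columns with index less than $t$. Conditionally on these, any other column $u$ is uniform on the unit sphere of a subspace of complex dimension at least $d-2N$. The conditional mean of $|(x^t|u)|^2$ is thus at most $\|x^t\|^2/(d-2N)$. By Markov's inequality and a union bound, the probability that some $x^t$ with $\|x^t\|\le2$ is not $t$-shallow is at most
\begin{align*}
\frac{8N^2}{\tau^2(d-2N)}.
\end{align*}
Choose $d$ so that this is at most $1/10$. Outside this event, the run coincides with the run on $Q$, and its output is $N$-shallow. By Fubini's theorem, some fixed $U$ has this property for a set of seeds of probability at least $9/10$.
\end{proof}

\subsection{Monotone operators}
\begin{thm}\label{thm:low1}
Let $\mu=0$ in \eqref{rotation}, and let $\gamma\in(0,1]$. For every method with $n$ rounds, there is $Q\in\mathcal Q_\gamma$ such that, with probability at least $9/10$,
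\begin{align*}
\Err(\hat x)\ge\frac\gamma{3200\,(1+\ln(n+1))}.
\end{align*}
\end{thm}

Together with Theorem \ref{thm:up2}, this shows that accuracy $\eta$ costs $\exp(\Theta(1/\eta))$ rounds. The cost is exponential for every fixed Lipschitz constant $1+\gamma>1$, whereas it is polynomial for the constant $1$ by Proposition \ref{prop:easy}. Since $F$ is skew, $\Gap(x)$ equals the dual gap $\sup_{y\in X}\langle F(y),x-y\rangle$ used in \cite{sy}, so the theorem also holds for that measure.

\begin{proof}
Put $N:=n+1$ and $\ell:=1+\ln N$. With $(e_j)$ the standard basis of $\mathbb R^N$, define
\begin{align}\label{h}
u_t:=\sum_{j=1}^tc_{t-j}(\tfrac12)e_j,\qquad h_t:=\sum_{j=t}^Nc_{j-t}(\tfrac12)e_j.
\end{align}
By Proposition \ref{prop:binom}, $\|u_t\|^2,\|h_t\|^2\le\ell$, and $\langle u_s,h_t\rangle$ equals $1$ for $s\ge t$ and $0$ for $s<t$. In $\mathbb C^N\times\mathbb C^N\times\mathbb C$, set
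\begin{align*}
v_t:=\left(h_t+\ii u_t,\ u_t,\ \sqrt{3\ell}\right),\qquad k_t:=(0,h_t,0),\qquad y_t:=-\ii v_t+2k_t.
\end{align*}
Then $(v_s|k_t)=\langle u_s,h_t\rangle$. Hence $k_t\perp E_{t-1}$, and the $v_t$ are linearly independent. Furthermore,
\begin{align*}
\langle v_s,y_t\rangle=\langle h_s,u_t\rangle-\langle u_s,h_t\rangle+2\langle u_s,h_t\rangle\ge1
\end{align*}
for all $s,t$. Thus $y_t\in C_N$ with $b:=1$.

Since $\|v_t\|^2\le6\ell$, we have $\|y_t\|\le\|v_t\|+2\|k_t\|\le\Lambda:=\sqrt{20\ell}$. For every $x$,
\begin{align*}
\langle\ii x,x-y_t\rangle=\langle x,v_t\rangle+2\langle x,\ii k_t\rangle\ge1-\|v_t\|\,\dd(x,C_t)-2\|k_t\|\,\dd(x,E_{t-1}),
\end{align*}
which proves \eqref{chain}. Finally, $\langle v_s,v_t\rangle\ge3\ell\ge\frac12\|v_s\|\|v_t\|$, because the vectors in \eqref{h} have nonnegative entries. Lemma \ref{lem:3} applies with $m=1$ and $\rho=1/(160\ell)$.
\end{proof}

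\begin{cor}\label{cor:game}
Consider the game $\min_{x\in\Fix(Q)}\max_{y\in\Fix(Q)}\langle x,\ii y\rangle$, and a method that evaluates $Q$ at most $n$ times and returns $\hat x,\hat y\in B$. Suppose that, for every $Q\in\mathcal Q_\gamma$, both residuals and the duality gap are less than $\eta$ with probability greater than $1/5$. Then $n+1\ge\exp(\gamma/(3200\eta)-1)$.
\end{cor}

\begin{proof}
The duality gap is $\sup_{y\in X}\langle\hat x,\ii y\rangle-\inf_{x\in X}\langle x,\ii\hat y\rangle=\Gap(\hat x)+\Gap(\hat y)$. Returning $\hat x$ or $\hat y$ according to a fair coin thus gives an error less than $\eta$ with probability greater than $1/10$. Apply Theorem \ref{thm:low1}.
\end{proof}

\subsection{Strongly monotone operators}
\begin{thm}\label{thm:low2}
Let $\mu\in(0,1)$ in \eqref{rotation}. There are $c_\mu>0$ and $n_\mu$ with the following property. For every $\gamma\in(0,1]$ and every method with $n\ge n_\mu$ rounds, there is $Q\in\mathcal Q_\gamma$ such that, with probability at least $9/10$,
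\begin{align*}
\Err(\hat x)\ge\frac{c_\mu\gamma}{(\ln n)^{5/2}}\,n^{-\theta/\pi}.
\end{align*}
\end{thm}

Thus the exponent in Theorem \ref{thm:up1} is optimal for every condition number. In particular, no step-size rule for the hybrid steepest descent method can guarantee $\Err=O(n^{-a})$ with an exponent $a>0$ independent of the condition number.

\begin{proof}
Put $N:=n+1$, $\ell:=1+\ln N$, and $\sigma:=1/\ell$, and take $n$ so large that $\sigma<\varphi$. Let
\begin{align*}
\beta:=\frac{2(\varphi-\sigma)}\pi\in(0,1),\qquad b:=N^{(\beta-1)/2}=N^{-(\theta+\sigma)/\pi}\ge e^{-1/\pi}N^{-\theta/\pi}.
\end{align*}
All integrals below are over $(-\pi,\pi)$ with respect to $d\xi/(2\pi)$.

The function $\Phi(\xi):=(1-e^{\ii\xi})^{-\beta}$ is integrable. Its Fourier coefficients are $c_j(\beta)$ for $j\ge0$ and $0$ for $j<0$. Its modulus is even, and its argument $\psi$ is odd with $|\psi|\le\beta\pi/2=\varphi-\sigma$. Define
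\begin{align*}
\Omega:=|\Phi|\left(\frac{\cos\psi}{\cos\varphi}+\frac{\sin\psi}{\sin\varphi}\right).
\end{align*}
Then
\begin{align}\label{omega}
\frac{e^{\ii\varphi}\Omega(\xi)+e^{-\ii\varphi}\Omega(-\xi)}2=\Phi(\xi),\qquad
\Omega\ge|\Phi|\frac{\sin(\varphi-|\psi|)}{\sin\varphi\cos\varphi}\ge\sigma|\Phi|.
\end{align}
In $\ell^2(\mathbb Z)$, let $u_t:=\sum_{j=-\infty}^tc_{t-j}(\beta/2)e_j$, and let $h_t$ be as in \eqref{h}. In $L^2\times\ell^2(\mathbb Z)$, set
\begin{align*}
v_t:=\left(\sqrt{\Omega-\sigma|\Phi|}\;e^{\ii t\xi},\ \sqrt\sigma\,u_t\right),\qquad k_t:=\left(0,\frac2{\sqrt\sigma}h_t\right)\quad(1\le t\le N).
\end{align*}
Parseval's identity gives $(u_s|u_t)=\int|\Phi|e^{\ii(s-t)\xi}$, and hence $(v_s|v_t)=\int\Omega e^{\ii(s-t)\xi}$. By \eqref{omega},
\begin{align}\label{tri}
\langle v_s,F(v_t)\rangle=\re\left(e^{-\ii\varphi}(v_s|v_t)\right)=\int\Phi e^{-\ii(s-t)\xi}=
\begin{cases}c_{s-t}(\beta)&\text{if }s\ge t,\\0&\text{if }s<t.\end{cases}
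\end{align}
In particular, $\|v_t\|^2=1/\mu$.

We have $\|k_t\|\le2\ell$ and $k_t\perp E_{t-1}$. For $t\le s\le N$, Proposition \ref{prop:binom} gives
\begin{align}\label{hidden}
(v_s|k_t)=2c_{s-t}\left(\tfrac{1+\beta}2\right)\ge(s-t+1)^{(\beta-1)/2}\ge\max\{b,c_{s-t}(\beta)\}.
\end{align}
Hence the $v_t$ are linearly independent, and $k_1\in C_N$.

Let $z_t:=S(C_{t-1},F)$. From $\mu\|z_t\|^2=\langle F(z_t),z_t\rangle\le\langle F(z_t),k_1\rangle$, we get $\|z_t\|\le2\ell/\mu$. By Farkas' lemma, $F(z_t)$ is a nonnegative combination of $v_1,\dots,v_{t-1}$. Therefore, \eqref{tri} gives
\begin{align*}
\langle v_s,z_t\rangle=\langle F(v_s),F(z_t)\rangle=0\quad(s\ge t).
\end{align*}
Now define
\begin{align*}
y_t:=z_t-F(v_t)+2k_t.
\end{align*}
For $s<t$, we have $\langle v_s,y_t\rangle=\langle v_s,z_t\rangle\ge b$. For $s\ge t$, \eqref{tri} and \eqref{hidden} give $\langle v_s,y_t\rangle=-c_{s-t}(\beta)+2\langle v_s,k_t\rangle\ge b$. Thus $y_t\in C_N$, and
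\begin{align*}
\|y_t\|\le\|z_t\|+\|v_t\|+2\|k_t\|\le\Lambda:=\frac{7\ell}\mu.
\end{align*}

For every $x$, the monotonicity of $F$, the definition of $z_t$, and $C_t\subset C_{t-1}$ imply that
\begin{align*}
\langle F(x),x-z_t\rangle\ge\langle F(z_t),x-z_t\rangle\ge-\|z_t\|\,\dd(x,C_t).
\end{align*}
Consequently,
\begin{align*}
\langle F(x),x-y_t\rangle&=\langle F(x),x-z_t\rangle+\langle x,v_t\rangle-2\langle F(x),k_t\rangle\\
&\ge b-\left(\|z_t\|+\|v_t\|\right)\dd(x,C_t)-2\|k_t\|\,\dd(x,E_{t-1}),
\end{align*}
which proves \eqref{chain}. Lemma \ref{lem:3} applies with $\rho=\mu^2b/(392\ell^2)$ and $m=O(\ell)$, where the implied constant depends only on $\mu$. This gives the stated bound.
\end{proof}

\section{Conclusion and Future Work}\label{sec:6}
This paper determined the worst-case convergence rates for monotone variational inequalities over fixed point sets of quasi-nonexpansive mappings, without an error bound. The optimal rate is $n^{-\arcsin(\mu/L)/\pi}$, up to a logarithmic factor, for strongly monotone operators, and it is $1/\log n$ for monotone operators. The passage from nonexpansive to quasi-nonexpansive constraints therefore preserves a polynomial cost for the minimization problem of \cite{iiduka}, but makes the cost exponential for bilinear games.

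Several questions remain. Theorems \ref{thm:up1} and \ref{thm:low2} differ by a factor $(\log n)^{5/2}$, and the latter does not cover the dual gap. The two methods keep all half-spaces and solve their subproblems exactly, and it is not known whether a method with bounded memory attains the same rates. The hard mappings depend on $n$ and use a subspace whose dimension is polynomial in $n$, so the cost in low dimension is open. Finally, they are not constructed as subgradient projections, and better rates may hold for that subclass.

\begin{thebibliography}{99}
\bibitem{az} Z. Allen-Zhu, How to make the gradients small stochastically: even faster convex and nonconvex SGD, NeurIPS, 2018.
\bibitem{assos} A. Assos, I. Attias, Y. Dagan, C. Daskalakis, and M. Fishelson, Online learning and solving infinite games with an ERM oracle, COLT, 2023.
\bibitem{babenko} K. I. Babenko, On conjugate functions, Dokl. Akad. Nauk SSSR 62 (1948), 157--160.
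\bibitem{bc} H. H. Bauschke and P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.
\bibitem{bennett} G. Bennett, Schur multipliers, Duke Math. J. 44 (1977), 603--639.
\bibitem{bls} R. S. Burachik, J. O. Lopes, and B. F. Svaiter, An outer approximation method for the variational inequality problem, SIAM J. Control Optim. 43 (2005), 2071--2088.
\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, Lower bounds for finding stationary points I, Math. Program. 184 (2020), 71--120.
\bibitem{cz} A. Cegielski and R. Zalas, Methods for variational inequality problem over the intersection of fixed point sets of quasi-nonexpansive operators, Numer. Funct. Anal. Optim. 34 (2013), 255--283.
\bibitem{comb} P. L. Combettes, Strong convergence of block-iterative outer approximation methods for convex optimization, SIAM J. Control Optim. 38 (2000), 538--565.
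\bibitem{dvu} P. Dvurechensky, A. Ebner, J. C. Schnebel, S. Shtern, and M. Staudigl, Stochastic variance reduced extragradient methods for solving hierarchical variational inequalities, arXiv:2602.13510.
\bibitem{grz} A. Gibali, S. Reich, and R. Zalas, Outer approximation methods for solving variational inequalities in Hilbert space, Optimization 66 (2017), 417--437.
\bibitem{gronwall} T. H. Gronwall, \"Uber die Gibbssche Erscheinung und die trigonometrischen Summen $\sin x+\frac12\sin2x+\dots+\frac1n\sin nx$, Math. Ann. 72 (1912), 228--243.
\bibitem{iiduka} H. Iiduka, Convergence analysis of iterative methods for nonsmooth convex optimization over fixed point sets of quasi-nonexpansive mappings, Math. Program. 159 (2016), 509--538; arXiv:1510.06148.
\bibitem{ky} H. D. Kaushik and F. Yousefian, A method with convergence rates for optimization problems with variational inequality constraints, SIAM J. Optim. 31 (2021), 2171--2198.
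\bibitem{kp} S. Kwapie\'n and A. Pe\l czy\'nski, The main triangle projection in matrix spaces and its applications, Studia Math. 34 (1970), 43--68.
\bibitem{mainge} P.-E. Maing\'e, The viscosity approximation process for quasi-nonexpansive mappings in Hilbert spaces, Comput. Math. Appl. 59 (2010), 74--79.
\bibitem{polyak} B. T. Polyak, A general method of solving extremum problems, Soviet Math. Dokl. 8 (1967), 593--597.
\bibitem{sy} S. Samadi and F. Yousefian, Improved guarantees for optimal Nash equilibrium seeking and bilevel variational inequalities, arXiv:2307.12511.
\bibitem{ws} B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, NeurIPS, 2016.
\bibitem{yamada} I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, in Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, Elsevier, 2001, 473--504.
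\bibitem{yo} I. Yamada and N. Ogura, Hybrid steepest descent method for variational inequality problem over the fixed point set of certain quasi-nonexpansive mappings, Numer. Funct. Anal. Optim. 25 (2004), 619--655.
\bibitem{zf} G. Zames and P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, SIAM J. Control 6 (1968), 89--108.
\bibitem{zhang} H. Zhang, L. Chen, J. Xu, and J. Zhang, Functionally constrained algorithm solves convex simple bilevel problems, arXiv:2409.06530.
\end{thebibliography}

\end{document}
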